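# The Exact Oracle Complexity of Short Projected Subgradient Steps for Upper-$\mathcal C^2$ Functions over Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a function $\varphi$, for which $\varphi-\kappa\|\cdot\|^2$ is concave, over a closed and possibly nonconvex set in $\mathbb R^d$. The task is to find a feasible point whose projected subgradient step with a fixed stepsize $\tau$, where $2\kappa\tau<1$, has length at most $\varepsilon$. If the initial optimality gap is at most $\Delta$, the projected subgradient method needs at most $\lceil T\rceil-1$ iterations, where $T=2\tau\Delta/((1-2\kappa\tau)\varepsilon^2)$. We prove that this number is exactly optimal for every $d\ge2$ if no bound is imposed on the subgradients. In the worst case, no randomized algorithm with a bounded total number of queries saves a single subgradient or a single projection. If the subgradients, measured in units of $\varepsilon/\tau$, are polynomially bounded in $T$, then $\sqrt T\,\mathrm{polylog}\,T$ queries suffice in the plane for fixed $\kappa\tau$. For suitable polynomial bounds, however, $\Omega(T/\log^2T)$ objective queries are needed in dimension three and more than $T-2$ in dimension four, even if the feasible set is known.

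## 1 Introduction

This paper is concerned with the problem
$$\min_{x\in D}\varphi(x),\tag{1.1}$$
in which $D\subseteq\mathbb R^d$ is an arbitrary nonempty closed set and $\varphi$ is upper-$\mathcal C^2$. Kanzow, Krüger and Lehmann [12] recently analyzed the projected subgradient method
$$x^{k+1}\in\Pi_D(x^k-\tau_kw^k),\qquad w^k\in\partial\varphi(x^k),\tag{1.2}$$
for this problem. Their setting joins two earlier ones, namely smooth objectives over closed sets [14] and upper-$\mathcal C^2$ objectives without constraints [3]. They show that the shortest of the first $k+1$ steps has length $O(1/\sqrt{k+1})$, see [12, Propositions 3.4 and 4.4]. Their implementation stops once a step with a fixed stepsize $\tau$ has length at most $\varepsilon$, see [12, (5.1)]. We ask whether any method can pass this test sooner.

For smooth objectives, the answer depends on the dimension. The $O(\varepsilon^{-2})$ bound of gradient descent has the optimal order if the dimension may grow [6], but it can be beaten in low dimension [5, 7, 16]. In the plane, $O(\varepsilon^{-1})$ queries suffice [11]. Zhou, Liu and Suzuki [17] proved a randomized lower bound $\Omega(\varepsilon^{-2})$ on $\mathbb R^d$ for $d\ge7$. Ou, Paudice and Wang [15] showed that six is the smallest dimension in which the randomized exponent equals two. For convex constraints, Hamaguchi, Marumo and Takeda [10] obtained separate $\Omega(\varepsilon^{-2})$ bounds for gradients and for projections, for deterministic methods in growing dimension. All these lower bounds hold up to constant or logarithmic factors. Exact worst-case constants are available for individual methods, see, e.g., [2] for the difference-of-convex algorithm.

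Our main result determines the complexity for the larger class of [12] exactly, and two dimensions suffice for it. Suppose that the descent inequality holds with a global constant $\kappa$, that $2\kappa\tau<1$, and that the initial gap is at most $\Delta$. After $N$ iterations with stepsize $\tau$, method (1.2) provides a feasible point whose step has length at most
$$\sqrt{\frac{2\tau\Delta}{(1-2\kappa\tau)(N+1)}}.\tag{1.3}$$
We show that, for $d\ge2$, no randomized algorithm with $N$ objective queries guarantees a smaller length, however large its fixed budget of projections is. The same holds with the two oracles interchanged. For $\kappa=0$, the constant in (1.3) is the limit of the one in [12, Proposition 3.4] for the monotone linesearch as the Armijo parameter tends to one.

The bound (1.3) does not involve the size of the subgradients, and in our planar example they are very large. Our second contribution describes their role. Let $T$ be as in the abstract, let $M\varepsilon/\tau$ bound the subgradients on the feasible initial sublevel set, and keep $\kappa\tau$ fixed. The following numbers of queries suffice, or are needed for success probability $2/3$.

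| dimension | no bound on $M$ | $M$ polynomial in $T$ |
|---|---|---|
| $1$ | $O(\log T)$ | $O(\log T)$ |
| $2$ | exactly $\lceil T\rceil-1$ per oracle | $O(\sqrt T\log^4T)$ |
| $3$ | exactly $\lceil T\rceil-1$ per oracle | $\Omega(T/\log^2T)$, with $M=O(T^2)$ |
| $\ge4$ | exactly $\lceil T\rceil-1$ per oracle | more than $T-2$, with $M=T^{O(1)}$ |

The planar bound $O(\sqrt T\log^4T)$ also holds without any assumption on $M$ if $\nabla\varphi$ is $(1/\tau)$-Lipschitz or if $D=\mathbb R^2$. Thus method (1.2) is far from optimal in the plane in both settings that [12] generalizes, and it becomes exactly optimal when they are combined.

Our lower bounds concern feasible outputs and the test with a fixed stepsize. For smooth $\varphi$ and $\varepsilon=0$, this test is the $L$-stationarity known from sparse optimization [4]. Fixing $\tau$ is essential. The hard sets are finite, so each of their points passes the test for some sufficiently small stepsize.

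Section 2 fixes the model and records the upper bound. Section 3 contains the planar lower bound, and Section 4 treats dimensions three and four. The faster methods are given in Section 5, and Section 6 lists some open points.

*Notation:* The norm is Euclidean, $\Pi_D(z)$ is the set of points of $D$ nearest to $z$, and $\partial\varphi$ is the Clarke subdifferential. The coordinates of a point $x$ are $x_1,\dots,x_d$.

## 2 Background Material

We work in the following setting throughout.

**Assumption 2.1.** Numbers $\kappa\ge0$ and $\tau,\varepsilon,\Delta>0$ with $2\kappa\tau<1$ are given. An *instance* consists of a function $\varphi:\mathbb R^d\to\mathbb R$ for which $\varphi-\kappa\|\cdot\|^2$ is concave, a closed set $D\subseteq\mathbb R^d$, and a point $x^0\in D$ with $\varphi(x^0)-\inf_D\varphi\le\Delta$.

Concavity gives
$$\varphi(y)\le\varphi(x)+\langle w,y-x\rangle+\kappa\|y-x\|^2\quad\text{for all }x,y\text{ and }w\in\partial\varphi(x).\tag{2.1}$$
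This is the global form of the inequality that characterizes upper-$\mathcal C^2$ functions [3, Proposition 3.2].

**Definition 2.2.** A point $x\in D$ is an *$\varepsilon$-solution* if $\|y-x\|\le\varepsilon$ for some $w\in\partial\varphi(x)$ and some $y\in\Pi_D(x-\tau w)$. An instance is *$M$-bounded* if $\tau\|w\|\le M\varepsilon$ whenever $x\in D$, $\varphi(x)\le\varphi(x^0)$ and $w\in\partial\varphi(x)$.

The test in [12] uses the maximum norm. Our results hold for it as well, since every long step in our examples exceeds $\varepsilon$ in a single coordinate. We put
$$\mu:=1-2\kappa\tau\in(0,1],\qquad T:=\frac{2\tau\Delta}{\mu\varepsilon^2}.$$
Replacing $\varphi$ by $2\tau\varepsilon^{-2}\varphi(\varepsilon\,\cdot)$, $D$ by $D/\varepsilon$ and $x^0$ by $x^0/\varepsilon$, we assume in all constructions and proofs that
$$\tau=\tfrac12,\qquad\varepsilon=1,\qquad\kappa=1-\mu,\qquad\Delta=\mu T.\tag{2.2}$$
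The bound in Definition 2.2 then reads $\|w\|\le2M$. For given $x$ and $w\in\partial\varphi(x)$, we write
$$\Phi_\lambda(y):=\langle w,y-x\rangle+\lambda\|y-x\|^2 .$$
Then $\Pi_D(x-w/2)$ is the set of minimizers of $\Phi_1$ over $D$, and (2.1) becomes
$$\varphi(y)\le\varphi(x)+\Phi_\lambda(y)-(\lambda-\kappa)\|y-x\|^2.\tag{2.3}$$

An algorithm knows $x^0$ and the parameters. An *objective query* at any $x\in\mathbb R^d$ returns $\varphi(x)$ and $\partial\varphi(x)$. A *projection query* at any $z\in\mathbb R^d$ returns $\Pi_D(z)$. Queries and output are measurable functions of a random seed and of the earlier answers. A *switch* is an objective query that is directly followed by a projection query. The number of switches is therefore at most the number of queries of either type.

By Fubini's theorem, it suffices to bound the success probability of deterministic algorithms on a random instance. Every randomized algorithm then obeys the same bound on some fixed instance. Lower bounds pass to higher dimensions by using $D\times\{0\}$ and an objective that ignores the new coordinates.

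The following result is the usual telescoping estimate.

**Proposition 2.3.** Run (1.2) with $\tau_k=\tau$ for $N=\lceil T\rceil-1$ iterations. Return the first $x^k$ with $\|x^{k+1}-x^k\|\le\varepsilon$, or $x^N$ if there is none. The returned point is an $\varepsilon$-solution.

*Proof.* Let $x^{N+1}$ be the result of a further step, which need not be computed. Since $\Phi_1(x^{k+1})\le\Phi_1(x^k)=0$, inequality (2.3) gives $\varphi(x^{k+1})\le\varphi(x^k)-\mu\|x^{k+1}-x^k\|^2$. Hence
$$\sum_{k=0}^N\|x^{k+1}-x^k\|^2\le T\le N+1 .$$
If the first $N$ terms exceed one, the last does not. ∎

## 3 An Exact Lower Bound in the Plane

We use two tiny clusters of feasible points at a distance slightly larger than one. They lie just below a secret line, which passes through a secret point in each cluster. A good feasible point locates the line precisely near its own cluster. The subgradient there reveals the direction of the line to the same precision, and this allows a projection onto a better point of the other cluster. Further feasible points and further pieces of the objective make all other queries nearly useless. Releasing information one level at a time is a classical principle [6, 13]. The difficulty here is to enforce it for both oracles in two dimensions.

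Fix integers $N\ge0$ and $m\ge1$ with $N+1<T$, and fix $\delta\in(0,1)$. Choose $c,\alpha,\beta$ with
$$1<c<1+\delta/2,\qquad \mu c^2<\alpha<\beta<\frac{\mu T}{N+1}.\tag{3.1}$$
Let $J:=2m(N+3)$ and $e_n:=\rho^{10^n}$ for $n\ge0$, so that $e_{n+1}=e_n^{10}$. The number $\rho>0$ is chosen last and sufficiently small. The symbols $O$ and $o$ refer to $\rho\to0$ and are uniform in the random choices and in the query points.

**The secret line.** Let $\omega_n^s$, for $1\le n\le J$ and $s\in\{+,-\}$, be independent and uniform on the unit disc. We call them *digits* and put
$$p_n^s:=(sc/2,\,0)+\sum_{i=1}^ne_i\omega_i^s\qquad(0\le n\le J).$$
Let $u_n$ be the unit vector in the direction $p_n^+-p_n^-$, and let $v_n$ be its counterclockwise rotation by a right angle. The signed distance to the line through $p_n^-$ and $p_n^+$ is
$$H_n(x):=\langle v_n,x-p_n^+\rangle=\langle v_n,x-p_n^-\rangle .$$
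We have $\|p_n^+-p_n^-\|\le2$ and, for $i>n$,
$$\|p_i^s-p_n^s\|\le2e_{n+1},\quad\|v_i-v_n\|=O(e_{n+1}),\quad|H_i(x)-H_n(x)|=O(e_{n+1})(1+\|x\|).\tag{3.2}$$

**The feasible set.** For $0\le k\le N+2$, the *block* $B_k:=\{2km+1,\dots,2km+2m\}$ is assigned the *side* $s_k:=(-1)^k$. For $n\in B_k$ with $n>m$, let
$$\nu=\nu(n):=\begin{cases}n-m&\text{if }n\le2km+m,\\ n&\text{otherwise,}\end{cases}$$
and define the pair of points
$$D_n:=\big\{p_n^{s_k}+e_n^4(\pm u_\nu-e_\nu^4v_\nu)\big\}.$$
Let $D$ be the union of the pairs $D_n$ with $m<n\le J$. Let $x^0$ be the point of $D_{2m+1}$ with the plus sign. We also speak of the block and the side of a point of $D$.

**The objective.** For $0\le k\le N+2$ and $1\le n\le J$, define the affine functions
$$q_k(x):=-(k+1)\beta+\alpha\Big(\frac{s_kx_1}{c}-\frac12\Big)-e_{2km}^{-9}H_{2km}(x),$$
$$h_n(x):=A_n\big(4e_{n+1}-H_n(x)\big),\qquad A_n:=10^{J+1-n}e_J^{-9},$$
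and set
$$\varphi:=\kappa\|\cdot\|^2+\min\{0,\,q_0,\dots,q_{N+2},\,h_1,\dots,h_J\}.$$
The pieces $0$, $q_k$ and $h_n$ have *level* $0$, $2km$ and $n$, respectively. Let $\varphi_n$ be defined like $\varphi$, using only the pieces of level at most $n$. It depends only on the digits with index at most $n$.

**Lemma 3.1.** The triple $(\varphi,D,x^0)$ is an instance, the diameter of $D$ is at most $1+\delta$, and every $\varepsilon$-solution lies in block $N+2$.

*Proof.* Clearly, $\varphi-\kappa\|\cdot\|^2$ is concave and $D$ has diameter $c+o(1)$. Let $y\in D_n$ have side $s$. For $i<n$, (3.2) gives
$$|H_i(y)|\le\|y-p_i^s\|\le3e_{i+1}.\tag{3.3}$$
For $i\ge n$, we have $\langle v_i,u_\nu\rangle=O(e_{\nu+1})$ and therefore
$$H_i(y)=O(e_{n+1})+e_n^4\big(O(e_{\nu+1})-(1+o(1))e_\nu^4\big)\le-\tfrac12e_n^8,\tag{3.4}$$
where we used $e_\nu\ge e_n$. In particular, all $h_i$ are positive on $D$.

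Let $y$ lie in block $l$. Applying (3.3) and (3.4) with $i=2km$, we find
$$q_k(y)=\begin{cases}-(k+1)\beta+o(1)&\text{if }l\ge k,\ s_l=s_k,\\ -(k+1)\beta-\alpha+o(1)&\text{if }l>k,\ s_l\ne s_k,\end{cases}\tag{3.5}$$
whereas $q_k(y)\ge1/(2e_{2km})-O(1)\to\infty$ if $l<k$. Since $\alpha<\beta$, the only active piece at $y$ is $q_l$. Consequently $\varphi(y)=\kappa c^2/4-(l+1)\beta+o(1)$. The point $x^0$ lies in block $1$, so the initial gap is $(N+1)\beta+o(1)\le\mu T$.

Now let $x$ lie in a block $k\le N+1$. Then $\varphi$ is smooth near $x$ with gradient $w=2\kappa x+\nabla q_k$, and
$$\Phi_1(y)=q_k(y)-q_k(x)+\kappa(\|y\|^2-\|x\|^2)+\mu\|y-x\|^2 .$$
This is at least $-o(1)$ for all $y\in D$ on side $s_k$. On block $k+1$ it equals $\mu c^2-\alpha+o(1)$, which is smaller by (3.1). Hence all minimizers of $\Phi_1$ over $D$ lie on the other side, at distance $c+o(1)>1$ from $x$. ∎

The next result gives conditions under which a query reveals nothing beyond a given index.

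**Lemma 3.2.**

(a) Let $1\le n\le J$. Then $\varphi=\varphi_n$ near $x$ provided that
$$|H_n(x)|>e_n^2(1+\|x\|).\tag{3.6}$$

(b) Let $D_n$ have side $s$, and let $\nu=\nu(n)$. Then $\Pi_D(z)$ contains no point of a pair $D_i$ on side $s$ with $i>n$ provided that
$$|\langle z-p_n^s,u_\nu\rangle|>e_n^4+2e_\nu^4\|z-p_n^s\|.\tag{3.7}$$

*Proof.* (a) Put $a:=H_n(x)$. By (3.2) and (3.6), we have $H_i(x)=(1+o(1))a$ for $i\ge n$, and $1+\|x\|<e_n^{-2}|a|$. Therefore
$$h_i(x)=-(1+o(1))A_ia\quad(i\ge n),\qquad q_k(x)=-(1+o(1))e_{2km}^{-9}a\quad(2km>n).$$
If $a<0$, all pieces of level greater than $n$ exceed the piece $0$ at $x$. If $a>0$, they exceed $h_n(x)$, because $A_n$ is at least ten times each of their coefficients. These strict inequalities persist near $x$.

(b) Write $p:=p_n^s$, and let $y'\in D_n$ be the point whose sign is that of $\langle z-p,u_\nu\rangle$. By (3.7),
$$\begin{aligned}\|z-y'\|^2-\|z-p\|^2&\le-2e_n^4|\langle z-p,u_\nu\rangle|+2e_n^4e_\nu^4\|z-p\|+2e_n^8\\&<-2e_n^4e_\nu^4\|z-p\|.\end{aligned}$$
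A point $y$ of a later pair on side $s$ satisfies $\|y-p\|\le3e_{n+1}\le e_n^4e_\nu^4$ by (3.3). Thus $\|z-y\|^2-\|z-p\|^2\ge-2e_n^4e_\nu^4\|z-p\|$, and $y'$ is strictly closer to $z$ than $y$. ∎

Both conditions hold with high probability as long as one or two particular digits are unknown.

**Lemma 3.3.** Fix $x,z\in\mathbb R^2$. In each of the following cases, condition on all digits except those listed. Then the stated inequality fails with probability at most $\rho$.

(a) Inequality (3.6), with digits $\omega_n^+$ and $\omega_n^-$.

(b) Inequality (3.7) for $\nu=n$, with digit $\omega_n^s$.

(c) Inequality (3.7) for $\nu=n-m$, with digits $\omega_n^s$ and $\omega_\nu^{-s}$.

*Proof.* Note that $e_i\le\rho^{10}$ for $i\ge1$. Also, a uniform point of a disc of radius $e$ lies in a given strip of width $b$ with probability at most $b/e$.

(a) Choose $s$ with $sx_1\le0$ and condition on $\omega_n^s$ as well. We have $\|x-p_0^s\|\ge\max\{\|x\|,1/2\}$, and hence $\|x-p_n^s\|\ge(1+\|x\|)/4$. Let $\ell$ be the line through $x$ and $p_n^s$. Computing the area of the triangle $x,p_n^+,p_n^-$ in two ways gives
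$$\|x-p_n^s\|\,\mathrm{dist}(p_n^{-s},\ell)=|H_n(x)|\,\|p_n^+-p_n^-\|.$$
If (3.6) fails, then $\mathrm{dist}(p_n^{-s},\ell)\le8e_n^2$. This has probability at most $16e_n$.

(b) Put $p:=p_n^s$, $p':=p_n^{-s}$, $\bar z:=(z+p')/2$ and $r:=\|z-p'\|/2$. Only $p$ is random. If (3.7) fails, then
$$\big|r^2-\|p-\bar z\|^2\big|=|\langle z-p,p-p'\rangle|\le e_n^4(1+2\|z-p\|)\|p-p'\|.$$
Dividing by $r+\|p-\bar z\|\ge\max\{\|z-p\|,\|p-p'\|\}$ yields $\big|r-\|p-\bar z\|\big|\le5e_n^4$. Any circle meets a disc of radius $e_n$ in an arc of length at most $2\pi e_n$. Integrating over the circles with center $\bar z$, we obtain a probability of at most $20e_n^3$.

(c) The event $\|z-p_n^s\|\le e_n^2$ has probability at most $e_n^2$. Fix $\omega_n^s$ outside this event, and let $\hat z$ be the unit vector in the direction $z-p_n^s$. If (3.7) fails, then $|\langle\hat z,u_\nu\rangle|\le e_n^2+2e_\nu^4\le3e_\nu^2$, so that $|\langle\hat z,p_\nu^s-p_\nu^{-s}\rangle|\le6e_\nu^2$. This confines $p_\nu^{-s}$ to a fixed strip of width $12e_\nu^2$, which has probability at most $12e_\nu$. ∎

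We can now prove the main result.

**Theorem 3.4.** Let Assumption 2.1 hold with $d\ge2$. Let $N\ge0$ and $m\ge1$ be integers with $N+1<T$, and let $\delta\in(0,1)$. Consider a randomized algorithm that makes fewer than $m$ queries and at most $N$ switches on every run. Then there is an instance, with a finite set $D$ of diameter at most $(1+\delta)\varepsilon$, on which it returns an $\varepsilon$-solution with probability at most $\delta$.

*Proof.* We consider a deterministic algorithm on the random planar instance above. We define a simulated run, in which digits are revealed gradually and all answers are computed from revealed digits. After $t-1$ queries, the simulation is in one of the following states, for some $k\ge1$.

- *Early state $(k,t)$:* the revealed digits are $\omega_n^{s_k}$ for $n\le2km+t$ and $\omega_n^{-s_k}$ for $n\le2km-m+t$.
- *Late state $(k,t)$:* the revealed digits are $\omega_n^+$ and $\omega_n^-$ for $n\le2km+m+t$.

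We start in the early state $(1,1)$, whose digits determine $x^0$. Query number $t\le m-1$ is treated as follows.

*An objective query at $x$.* Let $n:=2km+m+t+1$. In either state, both digits $\omega_n^\pm$ are unrevealed. We pass to the late state $(k,t+1)$ and answer according to $\varphi_n$. By Lemma 3.2(a), this is the true answer unless (3.6) fails.

*A projection query at $z$.* Let $l:=k$ if the state is early and $l:=k+1$ if it is late. Put
$$n':=2lm+t+1,\qquad n'':=n'-m .$$
The index $n'$ lies in the first half of $B_l$ and $n''$ in the second half of $B_{l-1}$, so $\nu(n')=\nu(n'')=n''$. In either state, the digits $\omega_{n'}^{s_l}$ and $\omega_{n''}^{-s_l}$ are unrevealed. We pass to the early state $(l,t+1)$, which reveals side $s_l$ up to $n'$ and side $-s_l$ up to $n''$.

These digits determine all pairs on side $s_l$ with index at most $n'$ and all pairs on side $-s_l$ with index at most $n''$. Indeed, each such pair $D_i$ has $\nu(i)\le n''$. We answer with the points nearest to $z$ among these pairs. By Lemma 3.2(b), this is the true answer unless (3.7) fails for $n'$ or for $n''$.

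The state is late exactly when the preceding query was an objective query. Hence $k-1$ counts the switches, and $k\le N+1$ throughout. (Should the simulated run exceed one of the two budgets, we stop it before that query with an arbitrary output. This cannot happen while all answers are true.)

Which digits are revealed next depends only on digits that are already revealed. Given the history, the unrevealed digits are therefore independent and uniform, and the next query point is fixed. By Lemma 3.3, the simulated run coincides with the true run except with probability at most $2m\rho$.

Finally, no digit with index in $B_{N+2}$ is ever revealed, since $2km+m+t\le2(N+2)m$. If the simulated output $\hat x$ belongs to $D_n$ with $n\in B_{N+2}$, then $\|\hat x-p_n^{s_{N+2}}\|\le2e_n^4$. For each of the $2m$ indices $n$, this has probability at most $4e_n^6\le\rho$. By Lemma 3.1, the algorithm succeeds with probability at most $4m\rho$, which is at most $\delta$ for small $\rho$. ∎

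The condition $N+1<T$ means $N\le\lceil T\rceil-2$. Proposition 2.3 and Theorem 3.4 thus show that $\lceil T\rceil-1$ is the exact worst-case number of objective queries, of projections, and of switches. In particular, it does not help to allow any fixed number of adaptive objective queries, followed by any fixed number of adaptive projections, within each iteration.

## 4 Lower Bounds with Polynomially Bounded Subgradients

The subgradients in Section 3 are doubly exponential in $J$. One more dimension reduces them to polynomial size, at the price of logarithmic factors in the lower bound. A second additional dimension removes these factors. In this section, $D$ and $x^0$ are not random and may be given to the algorithm, so only objective queries are counted.

As in [1, 5, 16], we hide a descending path. It runs along edges of a polytope, and each edge contributes one affine piece to the objective. The following lemma controls queries at infeasible points.

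**Lemma 4.1.** Let $D\subset\mathbb R^d$ be finite, let $b$ be affine, and let $\Gamma>0$. Let $\mathcal E$ be a family of two-point subsets of $D$. For $E\in\mathcal E$, let $q_E$ be affine with
$$q_E-b\ge-\Gamma\ \text{ on }E,\qquad q_E-b\ge5\Gamma\ \text{ on }D\setminus E .$$
Then there are a concave function $\psi:\mathbb R^d\to\mathbb R$ that equals $b$ near $D$, and sets $V(x)\subseteq D$ with at most two elements, such that $q_E>\psi$ near $x$ whenever $E\cap V(x)=\emptyset$.

*Proof.* Let $\Lambda$ be a common Lipschitz constant of the functions $q_E-b$, let $C:=\mathrm{conv}(D)$, and put
$$\psi:=b-\max\{0,\ \Lambda\,\mathrm{dist}(\cdot,C)-\Gamma/2\}.$$
This function is concave and equals $b$ near $C$. Write the projection $\bar x$ of $x$ onto $C$ as a convex combination of $D$, with the weight vector of least norm. Let $V(x)$ consist of the points of weight greater than $1/3$.

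If $E\cap V(x)=\emptyset$, then $E$ has weight at most $2/3$, so $(q_E-b)(\bar x)\ge-\frac23\Gamma+\frac53\Gamma=\Gamma$. Hence
$$(q_E-b)(x)\ge\Gamma-\Lambda\,\mathrm{dist}(x,C)>(\psi-b)(x),$$
and the claim follows by continuity. ∎

In dimension three, we lift a planar grid to a paraboloid. The path is an unpredictable walk of the type constructed by Häggström and Mossel [9]; such walks were brought into optimization in [5]. The comparison of two paths with a common initial part goes back to Aaronson [1], and we use it in the form found in [15].

**Theorem 4.2.** Let Assumption 2.1 hold with $d\ge3$ and $K:=\lfloor\mu T/7\rfloor\ge2$. There are an absolute constant $C$ and a finite set $D$ with the following property. For every randomized algorithm with at most $N$ objective queries, there is a $CK^2$-bounded instance with feasible set $D$ on which it returns an $\varepsilon$-solution with probability at most $C(N+1)(\log K)^2/K$.

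*Proof.* For $p\in\mathbb N_0^2$, write $|p|:=p_1+p_2$. Let
$$\gamma(p):=\Big(2p_1,\,2p_2,\,\frac{\|p\|^2}{2K}\Big),\qquad D:=\{\gamma(p):|p|\le K\},\qquad x^0:=0 .$$
We identify $p$ with $\gamma(p)$. Distinct points of $D$ have distance at least $2$, and the images of grid neighbors have squared distance at most $5$.

Let $\Gamma:=13K$. For each grid edge $E=\{p',p''\}$ with $|p'|=k$ and $|p''|=k+1\le K$, the formulas
$$b(\gamma(p))=1+6|p|,\qquad q_E(\gamma(p))=-k-6|p|+6\Gamma\langle p-p',p-p''\rangle$$
define affine functions on $\mathbb R^3$ with gradients of norm $O(K^2)$. The scalar product vanishes on $E$ and is at least one at all other grid points. Thus Lemma 4.1 applies to the family of all these edges.

For a grid path $p^0,\dots,p^K$ with $|p^k|=k$ and edges $E_k=\{p^k,p^{k+1}\}$, define the concave function
$$\varphi:=\min\{\psi,q_{E_0},\dots,q_{E_{K-1}}\}.$$
At a point of $D$ off the path, only $\psi=b$ is active. At $p^k$ with $k<K$, only $q_{E_k}$ is active, with value $-7k$. The value at $p^K$ is $1-7K$, so the initial gap is less than $\mu T$. At every point of $D$ other than $p^K$, the active piece decreases by $6$ towards some grid neighbor. There $\Phi_1\le-1$, so the point does not minimize $\Phi_1$. Hence only $p^K$ can be an $\varepsilon$-solution.

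Next we choose the path at random. Let $R:=\lfloor\log_2K\rfloor+1$. To each dyadic block $I=\{2^ri,\dots,2^r(i+1)-1\}$ with $0\le r<R$ and $i\ge0$, attach an independent variable $\xi_I$ that is uniform on $[0,1/R]$. Put
$$p_2^k:=\Big\lfloor\sum_I\xi_I\,\big|I\cap\{0,\dots,k-1\}\big|\Big\rfloor,\qquad p_1^k:=k-p_2^k .$$
The sum has increments in $[0,1]$, so this is a grid path.

Draw $j$ uniformly from $\{0,\dots,K-1\}$, independently of $\xi$. Define a second path $\tilde p$ by resampling all $\xi_I$ with $\min I\ge j$. The two paths agree up to index $j$ and are exchangeable given $j$. We call their parts with indices $k\ge j$ their *tails*.

For $k>j$, the set $\{j,\dots,k-1\}$ contains a dyadic block with at least $(k-j)/4$ elements. Given $\xi$ and $j$, the point $\tilde p^k$ therefore takes any prescribed value with probability at most $4R/(k-j)$. Averaging over $j$, we see that, given $\xi$, any prescribed point belongs to the tail of $\tilde p$ with probability at most
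$$\pi_K:=\frac1K\Big(1+4R\sum_{i=1}^K\frac1i\Big)=O\Big(\frac{(\log K)^2}{K}\Big).$$

Run a deterministic algorithm on both instances. Let $U$ consist of the output of the first run and of the points in the sets $V(x)$ for its queries $x$. Define $\tilde U$ in the same way for the second run. The set $U$ has at most $2N+1$ elements and is determined by $\xi$. Hence it meets the tail of $\tilde p$ with probability at most $(2N+1)\pi_K$. By exchangeability, the same holds for $\tilde U$ and the tail of $p$.

Suppose that neither event occurs. For a query $x$ common to both runs, $V(x)$ misses both tails, so Lemma 4.1 shows that the two answers agree. By induction, the runs coincide. Their common output lies in neither tail and is thus different from $p^K$. The success probability is therefore at most $2(2N+1)\pi_K$. ∎

In dimension four, any two vertices of a cyclic polytope span an edge [8]. This allows us to choose the points of the path independently. It also yields an example in which the solution cannot even be located approximately.

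**Theorem 4.3.** Let Assumption 2.1 hold with $d\ge4$. Let $\delta\in(0,1)$, and let $0\le N<K$ be integers with $K+\delta\le T$. Put $M:=(2K/(\mu\delta))^C$ for a suitable absolute constant $C$. There are a finite set $D$ and a random $M$-bounded instance with feasible set $D$ and a unique $\varepsilon$-solution $x^*$ such that the output $\hat x$ of any randomized algorithm with at most $N$ objective queries satisfies
$$\mathbb P(\hat x=x^*)\le\delta,\qquad\mathbb P(\|\hat x-x^*\|\le r\varepsilon)\le\delta+\frac{2r+1}{K-N}\quad\text{for all }r\ge0 .$$

*Proof.* Put
$$\theta:=\frac{\delta}{100K},\quad W:=\Big\lceil\frac{2K}\delta\Big\rceil,\quad\eta:=\frac{\mu\theta}{40K^3},\quad\alpha:=\mu(1+5\theta),\quad\beta:=\mu(1+9\theta).$$
Define the layers $S_0:=\{0\}$ and $S_k:=\{(1+2\theta)k+i\theta/W:1\le i\le W\}$ for $1\le k\le K$. They lie in $[0,2K]$, and numbers in consecutive layers differ by an amount in $[1+\theta,1+3\theta]$. Let
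$$\gamma(t):=(t,\eta t^2,\eta t^3,\eta t^4),\qquad D:=\gamma(S_0\cup\dots\cup S_K),\qquad x^0:=0 .$$
On $[0,2K]$, we have $(t-t')^2\le\|\gamma(t)-\gamma(t')\|^2\le(1+\mu\theta)(t-t')^2$.

Let $\Gamma:=9K$. For $E=\{\gamma(a),\gamma(a')\}$ with $a\in S_k$ and $a'\in S_{k+1}$, the formulas
$$b(\gamma(t))=1+2t,\qquad q_E(\gamma(t))=-k\beta-\alpha(t-a)+6\Gamma(W/\theta)^4(t-a)^2(t-a')^2$$
define affine functions on $\mathbb R^4$. Without the last term, $q_E-b\ge-\Gamma$ on $D$. The last term vanishes on $E$ and is at least $6\Gamma$ on $D\setminus E$. Thus Lemma 4.1 applies to the family of all these pairs.

Choose $t_k\in S_k$ for $0\le k\le K$ and $k^*\in\{N+1,\dots,K\}$ uniformly and independently. With $E_k:=\{\gamma(t_k),\gamma(t_{k+1})\}$, set
$$\varphi(x):=\kappa(x_1^2-x_2/\eta)+\min\{\psi(x),q_{E_0}(x),\dots,q_{E_{k^*-1}}(x)\}.$$
Then $\varphi-\kappa\|\cdot\|^2$ is concave, and the first term vanishes on $D$. Since $\alpha(1+3\theta)<\beta$, only $q_{E_k}$ is active at $\gamma(t_k)$ for $k<k^*$. Only $q_{E_{k^*-1}}$ is active at $x^*:=\gamma(t_{k^*})$, and only $\psi=b$ is active at the other points of $D$. The initial gap is at most $K\beta\le\mu T$. The gradients on $D$ are polynomially bounded in $K$, $W$, $1/\theta$ and $1/\eta$, which gives the asserted $M$.

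Let $x=\gamma(t)\ne x^*$ with $t\in S_k$, and let $q$ be the active piece at $x$. Then
$$\Phi_1(\gamma(t'))=q(\gamma(t'))-q(x)+\mu'(t'-t)^2\quad\text{for some }\mu'\in[\mu,\mu(1+\theta)].$$
If $q=q_{E_k}$, this is nonnegative on $S_k$, and it is negative at $t_{k+1}$ because $\alpha>\mu(1+\theta)(1+3\theta)$. If $q=b$, then $k\ge1$, and it is at least $-2\theta$ on $S_k$ and at most $-1/2$ on $S_{k-1}$. In both cases, all minimizers lie in other layers, so $x$ is not an $\varepsilon$-solution. By Proposition 2.3, $x^*$ is the unique one.

Simulate a deterministic algorithm by answering query $i\le N$ with only the pieces $\psi,q_{E_0},\dots,q_{E_{i-1}}$ in the minimum. The $i$th query point $x$ then depends only on $t_0,\dots,t_{i-1}$. By Lemma 4.1, its answer is true unless $V(x)$ contains some $\gamma(t_j)$ with $j\ge i$. This has probability at most $2/W$. The simulated run is thus the true run except with probability $2N/W$.

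The simulated output depends only on $t_0,\dots,t_N$. It equals $x^*$ with probability at most $1/W$, and $(2N+1)/W\le\delta$. Given all $t_k$, its first coordinate is within distance $r$ of at most $2r+1$ of them, while $k^*$ is still uniform. This proves the second bound. ∎

For $\delta=1/2$ and $K=\lfloor T-1/2\rfloor$, we obtain the bound of more than $T-2$ queries stated in the introduction.

## 5 Faster Methods in Dimensions One and Two

We now show that the dimensions in Theorems 3.4 and 4.2 cannot be lowered. On the line, bisection works as it does for smooth functions [7].

**Proposition 5.1.** Let Assumption 2.1 hold with $d=1$ and $T\ge2$. Then an $\varepsilon$-solution can be found deterministically with $O(\log T)$ queries.

*Proof.* Fix selections $w(x)\in\partial\varphi(x)$ and $P(z)\in\Pi_D(z)$, and put $x^+:=P(x-w(x)/2)$. Since $w(x)-2\kappa x$ is nonincreasing, $\kappa<1$, and $P$ is nondecreasing, the map $x\mapsto x^+$ is nondecreasing. We stop whenever we meet a point with $|x^+-x|\le1$. After a reflection, we may assume that $(x^0)^+>x^0+1$.

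Let $f(x):=\varphi(x)+\mu x$. If $x\in D$ and $x^+>x+1$, then $\Phi_1(x^+)\le0$ gives $w(x)\le x-x^+$. By (2.1),
$$f(y)\le f(x)\quad\text{for all }y\in[x,x^+].\tag{5.1}$$
To test a number $t$, compute $y=P(t)$, $y^+$ and $y^{++}$. Call $t$ *good* if $y^+>\max\{t,y+1\}$ and $f(y)\le f(x^0)$. The number $x^0$ is good. The number $x^0+T$ is not, because (5.1) would give $\varphi(y^+)<\varphi(x^0)-\mu T$. After $O(\log T)$ tests, bisection yields tested numbers $a<b\le a+1$ of which only $a$ is good.

Suppose that we have not stopped, and let $y=P(a)$. If $y>b$, then $P(b)=y$ and $b$ is good, a contradiction. Otherwise, monotonicity gives $y^{++}\ge y^+$, and hence $y^{++}>y^++1>b$. Thus some $x\in\{y,y^+\}$ satisfies $x\le b<x^+$, and $f(x)\le f(x^0)$. The point $y':=P(b)$ lies in $[x,x^+]$, so $f(y')\le f(x^0)$ by (5.1). Moreover, $(y')^+\ge x^+\ge y'$. Since we have not stopped, $(y')^+>\max\{b,y'+1\}$. So $b$ is good, which is again a contradiction. ∎

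In the plane, we adapt the trapping method of Bubeck and Mikulincer [5], in the version with two parallel lines due to Hollender and Zampetakis [11]. These methods evaluate the objective on a line that a descent path would have to cross. In our setting, the line may miss $D$, and a step may jump over it. We therefore search for the places where the projection changes from one side of the line to the other. The lemma and the algorithm below use the normalization (2.2).

**Lemma 5.2.** Let $d=2$ and let the instance be $M$-bounded. Let $Q$ be an axis-parallel rectangle with sides at most $R$, where $R\ge1/2$, and let $\ell$ be an axis-parallel line. Let $s,g>0$ and $1/2\le\lambda\le1-3g$. Then one can choose
$$O\Big(\Big(1+\frac Rs+\frac{\log(2+M)}g\Big)\log\Big(2+\frac{R+M}s\Big)\Big)\tag{5.2}$$
projection queries, keeping one point from each answer, such that the set $Y$ of these points has the following property. If $x\in D\cap Q$, $\varphi(x)\le\varphi(x^0)$, $w\in\partial\varphi(x)$, $x'\in D$, and the segment $[x,x']$ meets $\ell$, then some $y\in Y$ satisfies
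$$\Phi_\lambda(y)\le\max\{0,\Phi_{\lambda+3g}(x')\}+\frac{16s^2}g-\frac g2\,\mathrm{dist}(x,\ell)^2.\tag{5.3}$$
If $\nabla\varphi$ is $2$-Lipschitz, the same holds without $M$-boundedness, with one objective query and with $M=0$ in (5.2).

*Proof.* We may assume that $Q$ is centered at the origin and that $\ell=\{y:y_2=h\}$. We first construct a finite set $\mathcal T\subset\mathbb R$ and an interval $I$ with the following property. For all $x,w$ as in the statement, there are $\bar\lambda\in[\lambda+g,\lambda+2g]$ and $t\in\mathcal T$ such that
$$z:=x-\frac{w}{2\bar\lambda}\quad\text{satisfies}\quad|z_1-t|\le s,\quad z_2\in I.\tag{5.4}$$

In the $M$-bounded case, take $I=[-R-2M,R+2M]$. Let $\mathcal T$ consist of a grid of spacing at most $s$ on $[-2R,2R]$, together with those numbers $\pm2R(1+g/4)^i$, $i\ge0$, that lie in $I$. As $\bar\lambda$ varies, $z_1$ covers an interval $Z\subseteq I$ of length at least $g|w_1|/2$. If $Z$ meets $[-2R,2R]$, the grid provides $t$. Otherwise $|w_1|>R$ and $|z_1|\le2|w_1|$ on $Z$. Then the ratio of the absolute values of the endpoints of $Z$ is at least $1+g/4$, so $Z$ contains one of the additional numbers.

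In the smooth case, fix $\bar\lambda=\lambda+g$. The map $x\mapsto z$ is $3$-Lipschitz, so $\nabla\varphi(0)$ determines a square of side $6R$ that contains $z$. We take a grid on its horizontal range for $\mathcal T$, and its vertical range for $I$.

For each $t\in\mathcal T$, we now bisect $I$, at least once, until the remaining interval has length at most $s$. At a midpoint $\zeta$, compute some $y\in\Pi_D((t,\zeta))$ and add it to $Y$. Keep the closed lower half if $y_2\ge h$, and the closed upper half otherwise. The number of projections is bounded by (5.2).

Fix $x,w,x'$ and choose $\bar\lambda,t,z$ as in (5.4). We claim that there are $y\in Y$, $v\in\{x,x'\}$ and $\tilde z$ with
$$\|\tilde z-z\|\le2s,\qquad\|y-\tilde z\|\le\|v-\tilde z\|,\qquad\max\{\|y-x\|,\|v-x\|\}\ge\mathrm{dist}(x,\ell).$$
If the bisection for $t$ never discards $z_2$, take its last query point as $\tilde z$, the corresponding $y$, and $v=x'$. Otherwise, $z_2$ is discarded at some midpoint $\zeta$ with answer $y$. One of the points $x,x'$ lies in the closed half-plane opposite to that of $y$, and we call it $v$. (We count $y_2=h$ as the upper half-plane.) The bisection rule gives $(z_2-\zeta)(y_2-v_2)\ge0$. For $\tilde z:=(t,z_2)$, it follows that
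$$\|y-\tilde z\|^2-\|v-\tilde z\|^2=\|y-(t,\zeta)\|^2-\|v-(t,\zeta)\|^2-2(z_2-\zeta)(y_2-v_2)\le0 .$$
Moreover, $[x,y]$ meets $\ell$ if $v=x$, and $[x,v]$ meets $\ell$ if $v=x'$. This proves the claim.

Put $a:=\|y-x\|$ and $b:=\|v-x\|$. The claim gives
$$\Phi_{\bar\lambda}(y)-\Phi_{\bar\lambda}(v)=\bar\lambda\big(\|y-z\|^2-\|v-z\|^2\big)\le2\bar\lambda\langle\tilde z-z,y-v\rangle\le4s(a+b).$$
Consequently,
$$\Phi_\lambda(y)\le\Phi_{\lambda+3g}(v)+4s(a+b)-g(a^2+b^2)\le\Phi_{\lambda+3g}(v)+\frac{16s^2}g-\frac g2(a^2+b^2).$$
Since $\Phi_{\lambda+3g}(x)=0$, this implies (5.3). ∎

Let $T\ge2$, and let $J$ now be the least positive even integer with $\frac12(3/2)^{J/2}\ge4800J^2T$. Put $g:=\mu/(1200J^2)$ and, for $0\le j\le J$,
$$r_j:=\tfrac12(3/2)^{(J-j)/2},\quad\lambda_j:=1-3g(J-j),\quad\theta_j:=(j+1)g,\quad\delta_j:=\frac{gr_j}{1200}.$$
Then $J=O(\log T)$, $r_0=O(J^2T)$ and $\lambda_j\ge1-\mu/2$. In particular, $\lambda_j-\kappa\ge\mu/2$.

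**Algorithm 5.3** (Trapping by Projections). Let $u^0:=x^0$, and let $Q_0$ be the axis-parallel square of side $r_0$ centered at $x^0$. For $j=0,\dots,J-1$:

1. Take the two lines that cut a longest side of $Q_j$ into thirds. Apply Lemma 5.2 to each of them, with $Q=Q_j$, $R=2r_j$, $\lambda=\lambda_j$, and $s$ given by $16s^2/g=\delta_j-\delta_{j+1}$. Let $Y_j$ consist of $u^j$ and the resulting points in $Q_j$.
2. Let $u^{j+1}$ minimize $\varphi$ among all $y\in Y_j$ with $\varphi(y)+\theta_j\|y-u^j\|\le\varphi(u^j)$.
3. Let $\ell_j$ be one of the two lines that is farthest from $u^{j+1}$. Cut $Q_j$ along $\ell_j$, and let $Q_{j+1}$ be the closed part that contains $u^{j+1}$.

Return $u^J$.

Each cut keeps two thirds of a longest side. Thus the longest side of $Q_j$ lies in $[r_j,2r_j]$, we have $\mathrm{dist}(u^{j+1},\ell_j)\ge r_j/6$, and $Q_J$ is a square of side $1/2$.

**Theorem 5.4.** Let Assumption 2.1 hold with $d=2$ and $T\ge2$. In each of the following cases, Algorithm 5.3 returns a point $u\in D$ with $\|y-u\|\le\varepsilon$ for all $w\in\partial\varphi(u)$ and all $y\in\Pi_D(u-\tau w)$. The implied constants depend only on $\mu$.

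(a) The instance is $M$-bounded for a given $M$. The number of queries is $O\big(L(\sqrt T+L)\log^3T\big)$, where $L:=\log(T+M)$.

(b) Either $D=\mathbb R^2$, or $\nabla\varphi$ is $(1/\tau)$-Lipschitz. The number of queries is $O(\sqrt T\log^4T)$.

*Proof.* We prove the following statement by induction on $j$.

> $(\mathrm I_j)$ Let $x\in D\cap Q_j$ satisfy $\varphi(x)+\theta_j\|x-u^j\|\le\varphi(u^j)$, and let $w\in\partial\varphi(x)$. Then every $x'\in D$ with $\Phi_{\lambda_j}(x')\le\delta_j$ lies in $Q_j$.

For $j=0$, we have $\|x-x^0\|\le\mu T/g\le r_0/4$. By (2.3),
$$\|x'-x\|^2\le2T+2\delta_0/\mu\le2r_0\le(r_0/4)^2.$$
Hence $x'\in Q_0$.

Suppose that $(\mathrm I_j)$ holds and that $x,w,x'$ violate $(\mathrm I_{j+1})$. By Step 2 and the triangle inequality, $x$ satisfies the hypothesis of $(\mathrm I_j)$. Moreover, $\Phi_{\lambda_j}(x')\le\Phi_{\lambda_{j+1}}(x')\le\delta_{j+1}\le\delta_j$. Thus $x'\in Q_j\setminus Q_{j+1}$, and $[x,x']$ meets $\ell_j$. Put $a:=\mathrm{dist}(x,\ell_j)$. By Lemma 5.2, Step 1 computes a point $y$ with
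$$\Phi_{\lambda_j}(y)\le\delta_j-\frac g2a^2 .$$
A second application of $(\mathrm I_j)$ shows that $y\in Q_j$, so $y\in Y_j$. From (2.3) and the hypothesis of $(\mathrm I_{j+1})$, we get
$$\begin{aligned}\varphi(y)+\theta_j\|y-u^{j+1}\|&\le\varphi(x)+\theta_j\|x-u^{j+1}\|+\delta_j-\frac g2a^2+\theta_j\|y-x\|-\frac\mu2\|y-x\|^2\\&\le\varphi(u^{j+1})-g\|x-u^{j+1}\|-\frac g2a^2+\delta_j+\frac{\theta_j^2}{2\mu}.\end{aligned}$$
One of the numbers $\|x-u^{j+1}\|$ and $a$ is at least $r_j/12$. Since $r_j\ge1/2$ and $\theta_j\le Jg$, this gives
$$g\|x-u^{j+1}\|+\frac g2a^2\ge\frac{gr_j}{576},\qquad\delta_j+\frac{\theta_j^2}{2\mu}\le\frac{gr_j}{1200}+\frac g{2400}\le\frac{gr_j}{600}.$$
Therefore $\varphi(y)+\theta_j\|y-u^{j+1}\|<\varphi(u^{j+1})$. By the triangle inequality, $y$ is admissible in Step 2, and its value is smaller than that of $u^{j+1}$. This contradiction proves $(\mathrm I_{j+1})$.

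Now apply $(\mathrm I_J)$ with $x=u^J$. Every $y\in\Pi_D(u^J-w/2)$ has $\Phi_1(y)\le0$. It thus lies in $Q_J$, whose diameter is less than one.

It remains to count the queries. Each point in $Y_j$ requires one function value. In iteration $j$, the number $s$ is a constant multiple of $g\sqrt{r_j}$. In case (a), this iteration therefore costs $O(L(\sqrt{r_j}+L)/g)$ queries by (5.2). Summation gives
$$O\big(L(\sqrt{r_0}+JL)/g\big)=O\big(L(\sqrt T+L)J^3\big).$$
For a Lipschitz gradient, the same count applies with $M=0$. If $D=\mathbb R^2$, then (2.1) with $y=x-w/2$ gives $\mu\|w\|^2/4\le\mu T$ whenever $\varphi(x)\le\varphi(x^0)$. So (a) applies with $M=\sqrt T$. ∎

The output passes the test for every subgradient, which is an approximate form of the stronger optimality condition in [12, Proposition 2.5]. For $\kappa>0$, the exponent $1/2$ in (b) is optimal among deterministic methods. Indeed, by [11], they need $\Omega(1/\varepsilon)$ queries to find a gradient of norm at most $\varepsilon$ on $\mathbb R^2$ when the gradient Lipschitz constant and the initial gap are fixed.

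Part (a) also shows that large subgradients are unavoidable in Section 3. For fixed $\mu$ and $T\to\infty$, any planar lower bound of order $T$ for $M$-bounded instances requires $\log M=\Omega(\sqrt T/\log^3T)$.

## 6 Final Remarks

For upper-$\mathcal C^2$ functions with a global constant and arbitrary closed sets, the projected subgradient method with constant stepsize passes the termination test of [12] with the least possible worst-case number of subgradients and projections in every dimension $d\ge2$. Linesearches, randomization and additional probing cannot lower this number. A better guarantee has to use further information. In the plane, a Lipschitz gradient or a polynomial bound on the subgradients is enough. From dimension three on, a polynomial bound in general saves no more than logarithmic factors.

Three questions remain open. First, our planar bounds leave a gap in the dependence on $M$. Second, we do not know whether the logarithmic loss in Theorem 4.2 is necessary. Third, the hard sets are finite and specially designed, so our results do not determine the complexity for particular sets such as sparse vectors or matrices of bounded rank.

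## References

[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.* 35, 2006.

[2] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *J. Optim. Theory Appl.* 202, 2024.

[3] F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, and D. Torregrosa-Belén. Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341.

[4] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM J. Optim.* 23, 2013.

[5] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *SIAM J. Comput.* 53, 2024.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[7] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *Algorithmic Learning Theory*, PMLR 201, 2023.

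[8] D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.

[9] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* 26, 1998.

[10] H. Hamaguchi, N. Marumo, and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

[11] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Conference on Learning Theory*, 2023.

[12] C. Kanzow, J. Krüger, and L. Lehmann. Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems. arXiv:2609.02517.

[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. *SIAM J. Optim.* 35, 2025.

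[15] W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[16] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.

[17] H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
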